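# Local roughness measures from rough wavelets: the exact range in Sobolev and Triebel–Lizorkin spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of wavelet coefficients are used in functional regression as computable substitutes for the variation of a function over subintervals. The classical justification needs a wavelet smoother than the order $\alpha$ being measured. We determine when the substitution is valid without this assumption. Take any bounded, compactly supported orthonormal wavelet basis with $M$ vanishing moments, arising from a dyadic multiresolution analysis on $\mathbb R^d$. For $0<p<\infty$ and $0<q\le\infty$, we find all $\alpha$ with $d/\min(1,p,q)-d<\alpha<M$ for which the coefficients give an equivalent norm on the Triebel–Lizorkin space $F^\alpha_{pq}$. The exceptions form a finite set if $q\le p$ and a finite union of intervals if $p<q$. For one real scaling function and the Sobolev spaces $H^\alpha_p(\mathbb R)$, $1<p<\infty$, exactly one order in $(0,M)$ is exceptional if $p=2$, exactly two if $p>2$, and a nondegenerate interval if $p<2$. The Haar case answers a question of Garrigós, Seeger and Ullrich. As an application, we find the oracle prediction exponent of level-wise quadratic penalties for individual coefficient functions of nonexceptional regularity below $M$, in a periodic model with Gaussian predictors of Sobolev-type covariance.

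**Key Words:** local roughness, norm equivalence, scalar-on-function regression, Triebel–Lizorkin space, wavelet regularity.

## 1 Introduction

Spectra and EEG recordings are sampled finely enough to reveal roughness that changes along the curve. When such curves are the predictors in the scalar-on-function model

$$y=\int_0^1X(t)\beta(t)\,dt+\varepsilon,\tag{1.1}$$

the coefficient function may be just as irregular. Luo and Qi (2021) argued that its roughness should be measured by its variation over all finite subintervals. Since that quantity is awkward to optimize, they replaced it by

$$\sum_j2^{2\alpha j}\sum_kb_{jk}^2,\tag{1.2}$$

where the $b_{jk}$ are Daubechies wavelet coefficients. Their Proposition 2.1(a) bounds each level of (1.2) by the modulus of continuity. A roughness penalty needs the converse: a small value should force small variation.

The converse is classical when the wavelet is smoother than $\alpha$ (Frazier and Jawerth, 1990; Meyer, 1992). However, the smoothness of a Daubechies wavelet with $M$ vanishing moments grows only like $0.2M$. The short wavelets that Luo and Qi found better for spiky functions are the least smooth of all.

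Outside the classical range, the earlier results known to us concern Haar and spline systems. Seeger and Ullrich (2017) and Srivastava (2023) found where these systems cease to be unconditional bases. The closest work is Garrigós, Seeger and Ullrich (2023). Extending results of Golubov and Bočkarev, they showed that Haar coefficients give an equivalent norm on the Besov space $B^\alpha_{pq}(\mathbb R)$ for $1/p<\alpha<1$, although the Haar functions do not belong to it. They asked for the optimal analogue in Triebel–Lizorkin spaces and left higher dimensions open (their Sections 1.7.2 and 1.7.4).

Triebel–Lizorkin norms are the local versions of (1.2): one sums over levels at each location and then takes an $L^p$ norm. Our results differ from the earlier ones in three ways. First, they cover all bounded, compactly supported orthonormal multiresolution bases in every dimension, including nonseparable wavelets and multiwavelets. Second, they give a necessary and sufficient condition, whose form depends on whether $p<q$. Third, for one real scaling function on the line, they express the exceptional set through the regularity of that function alone, and show that the exceptional Sobolev interval is never a single point.

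Section 2 defines the local measures and states the main theorems. Section 3 applies them to model (1.1), and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

## 2 A family of local roughness measures

Fix an orthonormal multiresolution analysis of $L^2(\mathbb R^d)$ with dilation 2. We assume that it has finitely many scaling functions $\varphi^i$ and wavelets $\psi^i$, all real, bounded and compactly supported. Let $M\ge1$ be the largest integer such that the wavelets are orthogonal to the space $\Pi$ of polynomials of degree less than $M$.

Put $\psi^i_{jk}=2^{jd/2}\psi^i(2^j\cdot-k)$, and define $\varphi^i_{jk}$ likewise. Let $V_j$ consist of all sums $\sum_{i,k}c_{ik}\varphi^i_{jk}$, with no growth condition. Write $P_jf=\sum_{i,k}\langle f,\varphi^i_{jk}\rangle\varphi^i_{jk}$ and $Q_j=P_{j+1}-P_j$.

Let $D_j(x)=2^{-j}([0,1)^d+k)$ be the dyadic cube of level $j$ containing $x$, and let $3D_j(x)$ be its concentric triple. The variation of $f$ near $x$ at level $j$, and its wavelet substitute, are

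$$o_jf(x)=\min_{\pi\in\Pi}\frac1{|3D_j(x)|}\int_{3D_j(x)}|f-\pi|,\qquad b_jf(x)=2^{jd/2}\Big(\sum_i\langle f,\psi^i_{jk}\rangle^2\Big)^{1/2}.$$

Combining the levels gives two local roughness measures,

$$Sf(x)=\big\|(2^{j\alpha}o_jf(x))_{j\ge0}\big\|_{\ell^q},\qquad Wf(x)=\big\|(2^{j\alpha}b_jf(x))_{j\ge0}\big\|_{\ell^q}.$$

We compare the (quasi-)norms

$$\|f\|_F=\|f\|_p+\|Sf\|_p,\qquad \|f\|_W=\big\|(\langle f,\varphi^i_{0k}\rangle)_{i,k}\big\|_{\ell^p}+\|Wf\|_p$$

in the range

$$0<p<\infty,\qquad0<q\le\infty,\qquad \frac d{\min(1,p,q)}-d<\alpha<M.\tag{2.1}$$

In this range $\|\cdot\|_F$ is an equivalent quasi-norm of $F^\alpha_{pq}(\mathbb R^d)$ (Triebel, 1992, Theorem 3.5.1). For $1<p<\infty$, $F^\alpha_{p2}$ is the Sobolev space $H^\alpha_p$. For $p=q=2$, $\|Wf\|_2^2$ is (1.2) summed over all levels. The same definitions apply on the torus $\mathbb T^d$, to periodic functions with norms taken over one period.

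The inequality $\|f\|_W\le C\|f\|_F$ always holds. To see what can go wrong in the other direction, take the Haar basis and the indicator of $[0,1/2)$. Its wavelet norm is finite for every $\alpha$, but $\|Sf\|_p=\infty$ for $\alpha\ge1/p$. Rough wavelets therefore cannot certify membership in $F^\alpha_{pq}$. We ask whether they measure the members correctly.

The answer depends on the singularities that the wavelets cannot see, namely those of functions in $V_0$. For $g\in V_0$ and $0<r\le\infty$, define the local regularity in $L^r$ by

$$s_r(g,x)=\sup\{t\le M:\ \|o_jg\|_{L^r(U)}=O(2^{-jt})\text{ for some neighborhood }U\text{ of }x\}.$$

Let $\mathcal E_r=\{s_r(g,x):g\in V_0,\ x\in\mathbb R^d\}\cap(0,M)$, and put

$$\mathcal E_{pq}=\begin{cases}\mathcal E_p\cup\mathcal E_q,&q\le p,\\[1mm] \displaystyle\bigcup_{p\le r\le q}\mathcal E_r,&p<q.\end{cases}\tag{2.2}$$

**Theorem 2.1.** *Assume (2.1). On either $\mathbb R^d$ or $\mathbb T^d$, the following are equivalent.*

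*(a) There is a constant $C$ with $\|f\|_F\le C\|f\|_W$ for all $f\in F^\alpha_{pq}$.*

*(b) There is such a constant for all $C^\infty$ functions with compact support.*

*(c) $\alpha\notin\mathcal E_{pq}$.*

*The set $\mathcal E_{pq}$ is finite if $q\le p$. It is a finite union of possibly degenerate intervals if $p<q$.*

The proof explains the two cases in (2.2). A single singularity is measured in $L^p$. Many copies at separated scales are measured in $L^q$, by the law of large numbers. When $p<q$, heavy-tailed amplitudes produce every exponent in between. When $q\le p$, a martingale inequality shows that no other exponent matters.

Now let $d=1$ and suppose that there is one scaling function $\varphi$, as for Daubechies wavelets, symlets and coiflets. Let $\sigma_r=\min_xs_r(\varphi,x)$ be its regularity in $L^r$.

**Theorem 2.2.** *In this case $\mathcal E_r=\{\sigma_r\}\cap(0,M)$ for $0<r\le\infty$. The function $r\mapsto\sigma_r$ is strictly decreasing on $[1,\infty]$, so $0<\sigma_r<M$ for $1<r<\infty$. Consequently, for $1<p<\infty$ and $0<\alpha<M$, the wavelet norm with $q=2$ fails to be an equivalent norm on $H^\alpha_p$ exactly when*

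$$\alpha\in\begin{cases}[\sigma_2,\sigma_p],&1<p<2,\\ \{\sigma_2\},&p=2,\\ \{\sigma_p,\sigma_2\},&2<p<\infty.\end{cases}$$

For the Haar basis, $\sigma_r=\min(1/r,1)$. Hence, for $1<p<\infty$ and $\max(1/p,1/q-1)<\alpha<1$, Haar coefficients give an equivalent norm on $F^\alpha_{pq}(\mathbb R)$ if and only if $\alpha\ne1/q$. This is the analogue requested by Garrigós, Seeger and Ullrich.

For the Daubechies wavelet with $M=2$, Section S.4 gives

$$2^{-r\sigma_r}=\frac12\left\{\Big(\frac{\sqrt3+1}4\Big)^r+\Big(\frac{\sqrt3-1}4\Big)^r\right\},\qquad1\le r<\infty.$$

In particular $\sigma_2=1$, so this wavelet fails on $H^1_p$ for every $1<p<\infty$. It succeeds on all these $H^\alpha_p$ once $2-\frac12\log_23\le\alpha<2$.

## 3 Scalar-on-function regression

### 3.1 Penalized least squares with level-wise weights

Take a basis as in Theorem 2.2 and periodize it. Let $(y_i,X_i)$, $i\ge1$, be independent observations from (1.1). The errors are independent of the curves and have mean zero and variance one. Suppose that $X$ is a centered Gaussian process with

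$$E\langle X,\gamma\rangle^2\asymp\|\gamma\|_{-\nu}^2:=\sum_{k\in\mathbb Z}(1+|k|)^{-2\nu}|\widehat\gamma_k|^2,\qquad \tfrac12<\nu<M,\tag{3.1}$$

uniformly in $\gamma\in L^2(\mathbb T)$, where $\widehat\gamma_k$ are the Fourier coefficients.

Let $V_J^\circ$ be the space of periodic functions in $V_J$, and let $J_n$ be the largest integer with $2^{J_n}\le n/4$. Put $Q_{-1}=P_0$. For weights $\lambda_j\in[0,\infty]$, let $\widehat\beta_\lambda$ minimize

$$\frac1n\sum_{i=1}^n\{y_i-\langle X_i,\gamma\rangle\}^2+\sum_{j=-1}^{J_n-1}\lambda_j\|Q_j\gamma\|_2^2$$

over $\gamma\in V_{J_n}^\circ$. All the penalties of Luo and Qi have this level-wise form. With $X$ a new curve, the oracle prediction error is

$$R_n(\beta)=\inf_\lambda E\{\langle X,\widehat\beta_\lambda-\beta\rangle^2\mid X_1,\dots,X_n\}.$$

### 3.2 Asymptotic result

**Theorem 3.1.** *Assume (3.1). Let $\beta\in L^2(\mathbb T)$ have regularity $s=\sup\{t:\beta\in H^t_2\}\in(0,M)$. If $s\ne\sigma_2$, then almost surely*

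$$\liminf_{n\to\infty}\frac{-\log R_n(\beta)}{\log n}=\frac{2(s+\nu)}{2(s+\nu)+1}.$$

The theorem concerns each individual $\beta$. It bears on the choice of wavelet, which Luo and Qi made empirically: all bases with $M>\max(s,\nu)$ and $\sigma_2\neq s$ give the same exponent, however rough they are. The exception is needed, since the periodized wavelet itself has $s=\sigma_2$ and $R_n=O(1/n)$.

## 4 Discussion

Within (2.1), the wavelet measures an element of $F^\alpha_{pq}$ correctly, up to uniform constants, unless $\alpha$ matches the regularity of a singularity in $V_0$ in the sense of (2.2). No other smoothness assumption is needed.

We have not treated $p=\infty$, the endpoints of (2.1), or wavelets with unbounded support. The constants in Theorem 2.1 come from compactness and are not explicit. Theorem 3.1 concerns oracle weights and makes no claim about cross-validation.

## Supplementary material: proofs

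### S.1 Preliminaries

Constants $C,c>0$ may change from line to line. Put $\tau=\min(1,p,q)$. By (2.1) we can fix $0<u<\tau$ such that

$$\eta:=\min\{\alpha-d(1/u-1),\ M-\alpha\}>0.$$

Write $\|(h_j)\|_{r,q}$ for the norm in $L^r(\ell^q)$. For $r\ge\tau$ its $\tau$th power is subadditive. Let $\mathcal M$ be the Hardy–Littlewood maximal operator and $\mathcal M_vh=(\mathcal M|h|^v)^{1/v}$. By Fefferman and Stein (1971),

$$\|(\mathcal M_vh_j)\|_{r,q}\le C\|(h_j)\|_{r,q},\qquad v<\min(r,q),\tag{S.1}$$

if $r<\infty$. The same is clear if $r=q=\infty$.

Fix $\kappa\ge3$ such that $\kappa D_j(x)$ contains the supports of the wavelets in $b_jf(x)$. Define $\tilde o_j$ like $o_j$, using $\kappa D_j(x)$. At each $x$, the three quantities $o_jf$, $\tilde o_jf$ and $b_jf$ are seminorms in $f$. We have

$$o_jf+b_jf\le C\tilde o_jf,\qquad \tilde o_jf(x)\le C\sup_{|y-x|\le C2^{-j}}o_jf(y)\le C\mathcal M_u(o_jf)(x).\tag{S.2}$$

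The first inequality uses the vanishing moments. The second follows by comparing best polynomials on overlapping cubes. The third holds because $o_jf$ is constant on cubes of level $j$.

If $h\ge0$ is constant on cubes of level $j+m$, $m\ge0$, then $\ell^u\subset\ell^1$ gives, for any fixed dilate $D$ of $D_j(x)$,

$$\frac1{|D|}\int_Dh\le C2^{md(1/u-1)}\mathcal M_uh(x).\tag{S.3}$$

By (S.1) and (S.2), $\|Wf\|_p\le C\|Sf\|_p$. On a unit dyadic cube $D$ we have $\|f\|_{L^1(D)}\le C(\|f\|_{L^p(D)}+o_0f|_D)$, because all quasi-norms on $\Pi$ are equivalent. This bounds the scaling coefficients and proves $\|f\|_W\le C\|f\|_F$.

Let $D_0=[0,1)^d$. Let $G$ be the space of restrictions of $V_0$ to $5D_0$, modulo those that lie in $\Pi$. It is finite-dimensional, and we fix a norm $|\cdot|$ on it. For $j\ge0$, the restriction of $o_jg$ to $3D_0$ depends only on the class of $g$ in $G$.

**Lemma S.1.** *(a) For each $r$, $s_r(g,x)$ takes finitely many values. Moreover, $x$ has a neighborhood $U$ with $\|o_jg\|_{L^r(U)}=O(2^{-jt})$ for all $t<s_r(g,x)$.*

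*(b) For $r<r'$, $0\le s_r(g,x)-s_{r'}(g,x)\le d(1/r-1/r')$.*

*Proof.* (a) Let $\ell(g)=\sup\{t:\|o_jg\|_{L^r(D_0)}=O(2^{-jt})\}$. The sets $\{\ell\ge t\}$ are nested subspaces of $G$, so $\ell$ takes finitely many values. By rescaling, the decay exponent of any $g\in V_0$ on any dyadic cube of nonnegative level is one of these values.

Consider the exponent on the union of the cubes of level $l$ whose closures contain $x$. It is nondecreasing in $l$, and hence eventually constant. Its limit, truncated at $M$, is $s_r(g,x)$.

(b) Use Hölder's inequality, together with $\|h\|_{r'}\le2^{jd(1/r-1/r')}\|h\|_r$ for functions constant on cubes of level $j$. ∎

Thus $s_r$ is continuous in $1/r$. For $p<q$, the set $\mathcal E_{pq}$ is therefore the intersection of $(0,M)$ with the union of the finitely many intervals $[s_q(g,x),s_p(g,x)]$. This proves the last assertions of Theorem 2.1. Since (a) implies (b), two implications remain.

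### S.2 Proof that (c) implies (a) in Theorem 2.1

Let $E_j^rh(x)$ be the normalized $L^r$ mean of $h$ over $D_j(x)$, with the supremum for $r=\infty$. The next lemma is in the spirit of the three-annulus arguments of Simon (1983).

**Lemma S.2.** *Let $r<\infty$. Suppose that $s_r(g,x)\ge\alpha$ implies $s_{r'}(g,x)>\alpha$, for all $g\in V_0$ and all $x$. Then there are $v\in(0,r)$, $\delta>0$ and $C$ with the following property. For each $n\ge1$ there is an $L$ such that, for all $j\ge0$ and $g\in V_j$,*

$$2^{n\alpha}E_j^{r'}(o_{j+n}g)\le C2^{-n\delta}\max_{0\le m\le L}2^{m(\alpha-\delta)}\mathcal M_v(o_{j+m}g).$$

*Proof.* The subspaces

$$G(t,v)=\Big\{g\in G:\sup_m2^{mt}\|o_mg\|_{L^v(3D_0)}<\infty\Big\}$$

decrease as $t$ and $v$ increase. Choose $t<\alpha$ and $v<r$ minimizing their dimension, and call the resulting space $G'$.

An element $g\in G'$ lies in $G(t',v')$ for all $t'<\alpha$ and $v'<r$. By Lemma S.1(b), $s_r(g,x)\ge\alpha$ on the closure of $D_0$. Hence $s_{r'}(g,x)>\alpha$ there. Compactness of the closure and a choice of basis in $G'$ give $\delta>0$ such that

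$$2^{n\alpha}\|o_ng\|_{L^{r'}(D_0)}\le C2^{-n\delta}|g|\qquad(g\in G',\ n\ge1).\tag{S.4}$$

Decrease $\delta$ so that $\alpha-\delta\ge t$. Then $G'=G(\alpha-\delta,v)$. Put

$$[g]_L=\max_{0\le m\le L}2^{m(\alpha-\delta)}\|o_mg\|_{L^v(3D_0)}.$$

The term $m=0$ vanishes only at $0\in G$, since polynomials on overlapping cubes must agree. So $|g|\le C[g]_L$ on $G$, and $[g]_L\le C|g|$ on $G'$, uniformly in $L$.

On the unit sphere of a complement $G''$ of $G'$, the continuous functions $[\cdot]_L$ increase pointwise to infinity. By compactness they do so uniformly. Thus $[g]_L\ge A_L|g|$ on $G''$, with $A_L\to\infty$.

Write $g=g'+g''$ with $g'\in G'$ and $g''\in G''$. Then $|g'|\le C[g]_L$ and

$$A_L|g''|\le[g'']_L\le C([g]_L+[g']_L)\le C[g]_L.$$

By (S.4),

$$2^{n\alpha}\|o_ng\|_{L^{r'}(D_0)}\le(C2^{-n\delta}+C_n/A_L)[g]_L.$$

Choose $L$ with $C_n/A_L\le2^{-n\delta}$, and rescale to each cube of level $j$. ∎

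We also need two martingale inequalities. Let $Y_j\ge0$ be constant on cubes of level $j+n$. With $C$ independent of $n$,

$$\|(Y_j)\|_{p,q}\le C\|(E_j^qY_j)\|_{p,q}\qquad(p<q),\tag{S.5}$$

$$\|(Y_j)\|_{p,q}\le Cn^{1/q}\big\{\|(E_j^qY_j)\|_{p,q}+\|(E_j^pY_j)\|_{p,p}\big\}\qquad(q\le p).\tag{S.6}$$

It suffices to prove them on a unit cube, for finitely many $j$. Inequality (S.5) is trivial for $q=\infty$. Otherwise put $Z_j=Y_j^q$ and $t=p/q$.

For $t<1$, Theorem 20.1 of Burkholder (1973) gives $E(\sum Z_j)^t\le2E\{\sum E(Z_j\mid\mathcal F_j)\}^t$ for nonnegative variables and any filtration. The dyadic filtration gives (S.5).

For $t\ge1$, restrict $j$ to one residue class modulo $n$. The sum $T_j$ of the terms preceding $Z_j$ is then $\mathcal F_j$-measurable, and $(T_j+Z_j)^t-T_j^t\le C(Z_j^t+Z_jT_j^{t-1})$. Summing, conditioning and applying Hölder's inequality, we find that the total $T$ satisfies

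$$\|T\|_t^t\le C\sum_j\|Z_j\|_t^t+C\Big\|\sum_jE(Z_j\mid\mathcal F_j)\Big\|_t\|T\|_t^{t-1}.$$

This is the usual proof of the Burkholder–Rosenthal inequality. Solving for $\|T\|_t$ and adding the $n$ classes gives (S.6).

Now let $\alpha\notin\mathcal E_{pq}$ and $f\in F^\alpha_{pq}$. Define

$$\Phi_m=\big\|\big(2^{(j+m)\alpha}o_{j+m}(P_jf)\big)_{j\ge0}\big\|_{p,q}.$$

If $p<q$, Lemma S.2 applies with $(r,r')=(p,q)$. Insert it in (S.5), bound the maximum over $m$ by a sum, and use (S.1). Since $\sum_m2^{-m\delta\tau}<\infty$, we obtain

$$\Phi_n\le C2^{-n\delta}\max_{m\le L}\Phi_m.$$

If $q\le p$, the lemma applies with $(r,r')=(q,q)$ and with $(p,p)$. Use these for the two terms of (S.6). For the second term apply (S.1) in $L^p(\ell^p)$, followed by $\|\cdot\|_{p,p}\le\|\cdot\|_{p,q}$. This gives the same bound with an extra factor $n^{1/q}$.

In both cases we can therefore fix $n$ and $L$, independent of $f$, such that

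$$\Phi_n^\tau\le\tfrac12\max_{0\le m\le L}\Phi_m^\tau.\tag{S.7}$$

It remains to compare $\Phi_m$ with $\|Sf\|_p$. Let $\rho_j(x)$ be the mean of $|f-P_jf|$ over $3D_j(x)$. Since $f-P_jf=\sum_{m\ge0}Q_{j+m}f$ in $L^1_{\rm loc}$, (S.3) gives

$$2^{j\alpha}\rho_j\le C\sum_{m\ge0}2^{-m\eta}\mathcal M_u(2^{(j+m)\alpha}b_{j+m}f).$$

Hence $\|(2^{j\alpha}\rho_j)\|_{p,q}\le C\|Wf\|_p$. Also $|o_{j+m}f-o_{j+m}P_jf|\le2^{md}\rho_j$. For $l<n$, the splitting $f=P_0f+(f-P_0f)$ gives $\|o_lf\|_p\le C_n\|f\|_W$. Therefore

$$\|Sf\|_p^\tau\le\Phi_n^\tau+C\|f\|_W^\tau,\qquad\Phi_m^\tau\le\|Sf\|_p^\tau+C\|f\|_W^\tau\quad(m\le L).$$

Since $\|Sf\|_p<\infty$, (S.7) yields $\|Sf\|_p\le C\|f\|_W$. Finally, $\|Q_jf\|_p\le C2^{-j\alpha}\|Wf\|_p$ gives $\|f\|_p\le C\|f\|_W$. ∎

### S.3 Proof that (b) implies (c) in Theorem 2.1

Keep $\alpha$ and $q$ fixed. Let $\mathrm P(r)$ be the statement

$$\|Sf\|_r\le C(\|Wf\|_r+\|f\|_1)\quad\text{for all }f\in C^\infty(\mathbb T^d).$$

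On the torus, (b) implies $\mathrm P(p)$ at once. On $\mathbb R^d$, apply (b) to $\chi_Rf$, where $\chi_R=1$ on $[-R,R]^d$, $\chi_R=0$ outside $[-R-1,R+1]^d$, and the derivatives of $\chi_R$ are bounded independently of $R$. The functions $S(\chi_Rf)$ and $W(\chi_Rf)$ are uniformly bounded. Apart from a boundary layer of bounded width, they equal $Sf$ and $Wf$ inside the cube and vanish outside it. Divide by $R^{d/p}$ and let $R\to\infty$ to obtain $\mathrm P(p)$.

In this section $r$ is an exponent occurring in (2.2), so $r\in\{p,q\}$ or $p<r<q$. We show that $\mathrm P(p)$ implies $\mathrm P(r)$, and that $\mathrm P(r)$ fails when $\alpha\in\mathcal E_r$. The first step adapts the embedding of $\ell^r$ by stable variables (Bretagnolle, Dacunha-Castelle and Krivine, 1966).

**Lemma S.3.** *$\mathrm P(p)$ implies $\mathrm P(r)$ if $r=q$ or $p<r<q$.*

*Proof.* Fix a smooth periodic $f$. Define $o_j$ and $b_j$ also for $j<0$, by the same formulas. Then $2^{j\alpha}(o_jf+b_jf)$ is at most $C_f2^{-j(M-\alpha)}$ for $j\ge0$, and at most $C2^{j\alpha}\|f\|_1$ for $j<0$.

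Let $\bar S$ and $\bar W$ be defined like $Sf$ and $Wf$, using all $j\in\mathbb Z$. They are uniform limits of periodic dyadic step functions, and

$$Sf\le\bar S,\qquad\bar W\le C(Wf+\|f\|_1).$$

Fix $\zeta_1,\dots,\zeta_N\ge0$ and set

$$h_L(x)=\sum_{i=1}^N\zeta_i2^{-iL\alpha}f(2^{iL}x).$$

At level $j$, the $i$th summand has the same weighted variation and coefficient size as $\zeta_if$ has at level $j-iL$ and location $2^{iL}x$. By the bounds above, the pairs with $|j-iL|\ge L/2$ make a total contribution tending uniformly to zero. So, as $L\to\infty$,

$$Sh_L(x)=\|(\zeta_i\bar S(2^{iL}x))_i\|_{\ell^q}+o(1),\qquad Wh_L(x)=\|(\zeta_i\bar W(2^{iL}x))_i\|_{\ell^q}+o(1),$$

uniformly in $x$. Also $\|h_L\|_1\to0$.

For large $L$, the values of a periodic dyadic step function at the points $2^{iL}x$ depend on disjoint blocks of binary digits. They are therefore independent. Applying $\mathrm P(p)$ to $h_L$ and passing to the limit gives

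$$E\|(\zeta_i\bar S(\xi_i))_i\|_{\ell^q}^p\le C\,E\|(\zeta_i\bar W(\xi_i))_i\|_{\ell^q}^p.\tag{S.8}$$

Here the $\xi_i$ are independent and uniform on $\mathbb T^d$, and $C$ does not depend on $f$, $N$ or $\zeta$.

Now take the $\zeta_i$ independent and identically distributed, and independent of the $\xi_i$:

- If $r=q$, take $\zeta_i=1$.
- If $p<r<q<\infty$, take $Ee^{-t\zeta_i^q}=\exp(-t^{r/q})$ for $t\ge0$.
- If $p<r<q=\infty$, take $P(\zeta_i\le t)=\exp(-t^{-r})$ for $t>0$.

In each case $0<E\zeta_1^p<\infty$, and $\|(\zeta_iz_i)\|_{\ell^q}$ has the law of $\zeta_1\|z\|_{\ell^r}$ for fixed $z$. Averaging (S.8) over $\zeta$ and cancelling $E\zeta_1^p$ gives

$$E\|(\bar S(\xi_i))_i\|_{\ell^r}^p\le C\,E\|(\bar W(\xi_i))_i\|_{\ell^r}^p.$$

Divide by $N^{p/r}$ and let $N\to\infty$. The law of large numbers and bounded convergence give $\|\bar S\|_r\le C\|\bar W\|_r$. For $r=\infty$, use instead that sample maxima converge to essential suprema. This proves $\mathrm P(r)$. ∎

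The next proof uses slowly varying weights, as in the frequency envelopes of Tao (2001).

**Lemma S.4.** *Assume $\mathrm P(r)$. Let $f\in L^1(\mathbb T^d)$ satisfy $\|o_jf\|_r=O(2^{-jt})$ for all $t<\alpha$, and $\|b_jf\|_r=O(2^{-jt_1})$ for some $t_1>\alpha$. Then $\|o_jf\|_r=O(2^{-jt})$ for some $t>\alpha$.*

*Proof.* Choose a smooth kernel $k$ supported in $[-\frac12,\frac12]^d$ with $k*\pi=\pi$ on $\Pi$. Put $k_j=2^{jd}k(2^j\cdot)$, $f_0=k*f$ and $f_j=(k_j-k_{j-1})*f$ for $j\ge1$. Then $f=\sum_jf_j$ in $L^1$.

Let $m_0=\|f\|_1$ and $m_j=o_jf$ for $j\ge1$. Derivatives of $f_j$ of order $i\le M$ are bounded pointwise by $C2^{ji}m_j$. Taylor's formula for $l\ge j$ and (S.3) for $l<j$ give

$$2^{l\alpha}\tilde o_lf_j\le C2^{-\eta|l-j|}\mathcal M_u(2^{j\alpha}m_j).\tag{S.9}$$

Also $\|f_j\|_1\le C2^{jd(1/\tau-1)}\|m_j\|_r$, which decays geometrically by (2.1).

For an integer $J\ge1$ and a small $\delta>0$, set

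$$\theta_j=2^{\delta(J-|j-J|)},\qquad h=\sum_j\theta_jf_j,\qquad\Theta=\|(\theta_j2^{j\alpha}m_j)\|_{r,q}.$$

For fixed $J$, the norms $\|\theta_j2^{j\alpha}m_j\|_r$ decay geometrically, so $\Theta<\infty$. By (S.9) and (S.1), the tails of the series for $h$ tend to zero in all three quantities appearing in $\mathrm P(r)$. Hence $\mathrm P(r)$ applies to $h$. Since $\theta_j\le2^{\delta j}$, the norm $\|h\|_1$ is bounded uniformly in $J$ when $\delta$ is small.

We have $h-\theta_lf=\sum_j(\theta_j-\theta_l)f_j$ and $|\theta_j-\theta_l|\le\theta_j(2^{\delta|l-j|}-1)$. So (S.9) and (S.1) give

$$\big\|\big(2^{l\alpha}\tilde o_l(h-\theta_lf)\big)_l\big\|_{r,q}\le\epsilon(\delta)\Theta,$$

where $\epsilon(\delta)\to0$ as $\delta\to0$, uniformly in $J$. Using this estimate before and after applying $\mathrm P(r)$, we get

$$\begin{aligned}\Theta&\le C\{\|f\|_1+\|Sh\|_r+\epsilon(\delta)\Theta\}\\&\le C\{\|f\|_1+\|h\|_1+\|(\theta_l2^{l\alpha}b_lf)\|_{r,q}+\epsilon(\delta)\Theta\}.\end{aligned}$$

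Fix $\delta<t_1-\alpha$ so small that the last term can be absorbed. Then $\Theta$ is bounded uniformly in $J$. Its term $j=J$ gives $\|o_Jf\|_r\le C2^{-J(\alpha+\delta)}$. ∎

**Lemma S.5.** *If $\alpha\in\mathcal E_r$, then $\mathrm P(r)$ fails.*

*Proof.* Let $s_r(g,x_0)=\alpha$. Take $U$ as in Lemma S.1(a), of diameter less than one. Let $\chi$ be smooth, compactly supported in $U$, and equal to one near $x_0$. We show that the periodization of $\chi g$ satisfies the hypotheses of Lemma S.4. It cannot satisfy the conclusion, because it equals $g$ near $x_0$.

Fix a large $j_0$ and let $j\ge j_0$. Only the set $U_j$ of points $x$ for which $\kappa D_j(x)$ meets the support of $\chi$ matters. For such $x$, let $\pi_l$ be a polynomial attaining $\tilde o_lg(x)$. By equivalence of norms on $\Pi$, all derivatives of $\pi_{l+1}-\pi_l$ on $\kappa D_{l+1}(x)$ are at most $C2^{l(M-1)}\tilde o_lg(x)$. Thus all derivatives of $\pi_j$ on $\kappa D_j(x)$ are at most $C2^{jM}e_j(x)$, where

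$$e_j(x)=2^{-jM}\Big(1+\sum_{l=j_0}^j2^{l(M-1)}\tilde o_lg(x)\Big).$$

Write

$$\chi g=\chi(x)g+\{\chi-\chi(x)\}(g-\pi_j)+\{\chi-\chi(x)\}\pi_j.$$

On $\kappa D_j(x)$, the second term has mean absolute value at most $C2^{-j}\tilde o_jg(x)\le Ce_j(x)$. By Taylor's formula, the third is within $Ce_j(x)$ of an element of $\Pi$. Since $b_jg=0$, we obtain

$$b_j(\chi g)\le Ce_j,\qquad o_j(\chi g)\le C(o_jg+e_j)\qquad\text{on }U_j.$$

By (S.2) and the choice of $U$, $\|e_j\|_{L^r(U_j)}=O(2^{-jt})$ for every $t<\min(M,\alpha+1)$. This minimum exceeds $\alpha$, so both hypotheses hold. ∎

Lemmas S.3 and S.5 complete the proof of Theorem 2.1.

### S.4 Proof of Theorem 2.2

After an integer shift, $\varphi(x)=\sum_{k=0}^Na_k\varphi(2x-k)$ with $a_0a_N\ne0$. Put $a(z)=\sum_ka_kz^k$. We use the following standard facts (Daubechies, 1992, Chapters 5–7).

- $N$ is odd, $a(1)=2$ and $a(z)a(1/z)+a(-z)a(-1/z)=4$. In particular, $a(z)$ and $a(-z)$ are coprime.
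- $a(z)=(1+z)^Mc(z)$ with $c(-1)\ne0$. The scaling coefficient sequences of elements of $\Pi$ are exactly the polynomial sequences of degree less than $M$.
- (Cohen's criterion.) The polynomial $a(-z)$ does not vanish on an entire cycle of $z\mapsto z^2$ on the unit circle, other than $\{1\}$.

Let $K=\deg c$. If $K=0$ the basis is Haar. Then $s_r(g,x)=\min(1/r,1)$ at a jump and $s_r(g,x)=1$ elsewhere, which proves the theorem. Assume $K\ge1$.

*Step 1: matrix products.* On the space $\mathcal P$ of real polynomials of degree less than $K$, define $B_0$ and $B_1$ by

$$c(z)P(z)=(B_0P)(z^2)+z(B_1P)(z^2).\tag{S.10}$$

For $g\in V_0$ write $g=\sum_k\gamma_{jk}\varphi(2^j\cdot-k)$, and form the formal series $\Delta_j(z)=(1-z)^M\sum_k\gamma_{jk}z^k$. The refinement equation gives $\Delta_{j+1}(z)=c(z)\Delta_j(z^2)$. Let $v_{jk}(P)$ be the coefficient of $z^k$ in $P\Delta_j$. These linear functionals on $\mathcal P$ satisfy

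$$v_{j+1,2k+e}=v_{jk}B_e,\qquad e=0,1.\tag{S.11}$$

If the $M$th differences of $\gamma_{j\cdot}$ vanish near $k$, then $g\in\Pi$ near $2^{-j}k$, and conversely. By finite dimensionality and scaling, the value of $o_jg$ on the $k$th interval is at most $C\max_{|k'-k|\le C}|v_{jk'}|$. Likewise, $|v_{jk}|$ is bounded by a constant times the values of $o_jg$ on boundedly many neighboring intervals.

*Step 2: $B_0$ and $B_1$ are invertible and have no common nontrivial invariant subspace.* Invariant subspaces of such matrices were studied by Protasov (2007). We give a direct proof of what we need.

If $B_eP=0$, then $cP$ is even or odd. So $c(-z)$ divides $P$, and $P=0$. Similarly, if $c$ divides $P(z^2)$, then so does $c(z)c(-z)$, and $P=0$. Hence $P\mapsto P(z^2)\bmod c$ is an isomorphism of $\mathcal P$ onto $\mathbb R[z]/(c)$.

By (S.10), this isomorphism carries $T=B_0B_1^{-1}$ to multiplication by $-z$. The eigenvalues of $T$ are therefore the negatives of the roots of $c$. Moreover, $(T^2P)(y)=yP(y)\bmod\tilde c$, where $\tilde c(z^2)=c(z)c(-z)$.

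A common invariant subspace $Y\ne0$ is invariant under $T^2$. It is thus an ideal of $\mathbb R[y]/(\tilde c)$, consisting of the multiples in $\mathcal P$ of a divisor $R$ of $\tilde c$. Since $R\in Y$, (S.10) shows that $R(z^2)$ divides $c(z)R(z)$.

Let $\Lambda$ be the set of roots of $R$; it does not contain $0$. The two square roots of a point of $\Lambda$ cannot both be roots of $c$, so one of them lies in $\Lambda$. As $\Lambda$ is finite, squaring permutes it. For $z\in\Lambda$ we then have $-z\notin\Lambda$, so $c(-z)=0$. Cohen's criterion and $c(-1)\ne0$ force $\Lambda=\emptyset$. Hence $Y=\mathcal P$.

*Step 3: there is only one exponent.* For a binary word $w=e_1\cdots e_n$, let $B_w=B_{e_1}\cdots B_{e_n}$. By submultiplicativity the limit

$$\ell_r=-\lim_{n\to\infty}\frac1n\log_2\Big(2^{-n}\sum_{|w|=n}\|B_w\|^r\Big)^{1/r}$$

exists, with a maximum for $r=\infty$. Replace $\|B_w\|$ by $|vB_w|$ and consider the functionals $v$ whose decay exponent is at least $t$. They form an invariant subspace. By Step 2 and duality, every $v\ne0$ has exponent $\ell_r$.

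Step 1 now shows that $s_r(g,x)=\min(\ell_r,M)$, unless $g$ agrees with an element of $\Pi$ near $x$, in which case $s_r(g,x)=M$. The function $\varphi$ is not locally polynomial everywhere. Hence $\sigma_r=\min(\ell_r,M)$ and $\mathcal E_r=\{\sigma_r\}\cap(0,M)$.

Boundedness of $\varphi$ gives $\ell_\infty\ge0$. Starting from $\Delta_0=1$, the coefficients of $\Delta_n$ sum to $c(1)^n=2^{n(1-M)}$. By (S.11) this gives $\ell_1\le M$. As $\ell_r$ is nonincreasing, $\sigma_r=\ell_r$ for $r\ge1$.

*Step 4: strict monotonicity.* We use two published results on finite families of real matrices with no common nontrivial invariant subspace. They are combined in a similar way by Morris (2018).

- For each $0<r<\infty$ there is an ergodic shift-invariant probability measure $\mu_r$ whose cylinder masses satisfy $\mu_r[w]\asymp e^{-|w|\mathsf P(r)}\|B_w\|^r$, where $\mathsf P(r)=\lim n^{-1}\log\sum_{|w|=n}\|B_w\|^r$ (Feng and Käenmäki, 2011).
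- If the matrices are invertible and all their products have spectral radius one, then they are orthogonal in a common basis (Protasov and Voynov, 2017).

Suppose that $\ell_r=\ell_{r'}$ with $r<r'$. By monotonicity we may take $r'<\infty$. Multiply both matrices by $2^{\ell_r}$, so that $\mathsf P(r)=\mathsf P(r')=\log2$. If $\mu$ is the fair coin measure, then

$$\sum_{|w|=n}\mu[w]^{1-r/r'}\mu_{r'}[w]^{r/r'}\asymp\sum_{|w|=n}\mu_r[w]=1.$$

For mutually singular measures the left side would tend to zero. Distinct ergodic measures are mutually singular, so $\mu_{r'}=\mu$. Hence $\|B_w\|\asymp1$ over all words, and every product has spectral radius one.

It follows that $T=B_0B_1^{-1}$ is similar to an orthogonal matrix. By Step 2, all roots of $a$ lie on the unit circle. Since $a$ is real and $a(1)\ne0$, this gives $a(z)=z^Na(1/z)$. The orthogonality relation becomes

$$\{a(z)+a(-z)\}\{a(z)-a(-z)\}=4z^N.$$

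Both factors must be monomials, so $a(z)=1+z^N$. Cohen's criterion forces $N=1$, contradicting $K\ge1$. This last argument is the classical proof that Haar is the only symmetric basis of this kind.

Thus $\ell_r$ is strictly decreasing. The statement about $H_p^\alpha$ follows from Theorem 2.1. ∎

For the Daubechies wavelet with $M=2$ we have $K=1$, and $B_0,B_1$ are the scalars $(1\pm\sqrt3)/4$. This gives the formula in Section 2.

### S.5 Proof of Theorem 3.1

Take $p=q=2$ and $\alpha=s$. Theorems 2.1 and 2.2 give $\mathrm P(2)$. Lemma S.4 and (S.2) then show that

$$\sup\{t:\|Q_j\beta\|_2=O(2^{-jt})\}=s.\tag{S.12}$$

We use two elementary inequalities:

$$\|\gamma\|_{-\nu}^2\le C\sum_{j\ge-1}4^{-j\nu}\|Q_j\gamma\|_2^2,\qquad\|\gamma\|_2\le C2^{J\nu}\|\gamma\|_{-\nu}\quad(\gamma\in V_J^\circ).\tag{S.13}$$

The first holds for all $\gamma\in L^2(\mathbb T)$ and is dual to $\|\cdot\|_W\le C\|\cdot\|_F$ at order $\nu<M$. For the second, $\sum_l|\widehat\varphi(\xi+2\pi l)|^2$ converges to one uniformly on $[0,2\pi]$. So half of the energy of $\gamma\in V_J^\circ$ lies at frequencies at most $C2^J$.

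Put $\|\gamma\|_n^2=n^{-1}\sum_i\langle X_i,\gamma\rangle^2$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By Borel–Cantelli, almost surely for all large $n$,

$$\|\gamma\|_n\asymp\|\gamma\|_{-\nu}\qquad\text{on }V_{J_n}^\circ+\mathbb R\beta.$$

Let $\delta_J$ be the distance from $\beta$ to $V_J^\circ$ in $\|\cdot\|_{-\nu}$. We claim that

$$R_n(\beta)\asymp\min_{0\le J\le J_n}\{2^J/n+\delta_J^2\}.\tag{S.14}$$

Least squares on $V_J^\circ$ gives the upper bound.

For the lower bound, fix the weights. Let $\bar\beta$ be the conditional mean of $\widehat\beta_\lambda$, and let $H$ be the hat matrix. The prediction error is comparable to $\|\beta-\bar\beta\|_n^2+n^{-1}\operatorname{tr}H^2$. Let $J\ge0$ be least such that $\lambda_j\ge4^{-j\nu}$ for all $J\le j<J_n$.

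Put $v=\bar\beta-P_J\bar\beta$. The normal equations and (S.13) give

$$c\|v\|_n^2\le\sum_{j\ge J}\lambda_j\|Q_j\bar\beta\|_2^2=\langle\beta-\bar\beta,v\rangle_n,$$

where levels with infinite weight are absent. Hence $\|v\|_n\le C\|\beta-\bar\beta\|_n$, and so $\delta_J\le C\|\beta-\bar\beta\|_n$.

If $J\ge1$, (S.13) shows that the penalty is at most $C\|\gamma\|_n^2$ on the range of $Q_{J-1}$. By the min–max principle, $H$ has $2^{J-1}$ eigenvalues bounded below by a positive constant. Thus $\operatorname{tr}H^2\ge c2^J$. If $J=0$, then $1/n\le\delta_0^2$ for large $n$, because $\beta$ is not constant. This proves (S.14).

Let $t>0$. Since $\delta_J$ is nonincreasing, (S.14) shows that

$$R_n(\beta)=O\big(n^{-2(t+\nu)/\{2(t+\nu)+1\}}\big)\iff\delta_J=O(2^{-J(t+\nu)}).$$

The right side is equivalent to $\|Q_j\beta\|_2=O(2^{-jt})$. One direction follows from the first inequality in (S.13). For the other, let $\gamma_J\in V_J^\circ$ attain $\delta_J$. The second inequality gives $\|\gamma_{J+1}-\gamma_J\|_2=O(2^{-Jt})$, and hence $\|Q_J\beta\|_2\le\|\beta-\gamma_J\|_2=O(2^{-Jt})$. The theorem now follows from (S.12). ∎
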